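# When Is an Age Threshold Optimal? Data Freshness versus Update Cost under Stationary Request Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a server that answers requests in discrete time. It pays $p$ for each update of its data and $f(\Delta)$ for each reply whose Age-of-Information (AoI) is $\Delta$, where $f$ is non-decreasing and eventually reaches $p$. Liu, Li, Zheng, Hou, and Ji proved that a fixed AoI threshold is optimal for Bernoulli requests. We treat every request process with stationary inter-arrival times and a known law. We give an exact variational formula for the optimal average cost, which is attained by a history-dependent threshold with randomized tie-breaking. For every renewal process, an explicit fixed threshold is optimal. Under a mixing condition, the converse also holds: fixed thresholds are optimal for all $(f,p)$ only if the process is renewal. Under summable mixing, and for unbounded $f$ with $f(t+1)/f(t)\to1$, we determine the optimal cost and the best fixed-threshold cost to second order as $p\to\infty$. Finally, for $f(\Delta)=\Delta$, the worst-case ratio of these two costs is $\Theta(p^{1/6})$.

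## I. Introduction

Services that report traffic conditions or prices answer their users from a local copy of the data. Refreshing the copy is costly, while an old copy is less useful. Liu *et al.* [1] formalized this tradeoff by charging a fixed cost per update and, for each request, a staleness cost that grows with the AoI [2]. Their main theorem says that, for Bernoulli requests, it is optimal to update at the first request whose AoI reaches a fixed threshold.

Real requests are often bursty and correlated. A fixed threshold performed well on a non-Bernoulli trace in [1], but the analysis there relies on memorylessness. It does not say how far the theorem extends, or what should replace a fixed threshold when it fails. We address both questions, with the following contributions.

*First*, for every stationary request process, we express the optimal cost as the value of a convex program. Its solution is an optimal history-dependent threshold (Theorem 1). No independence, mixing, or moment assumption is needed.

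*Second*, we identify the range of validity of the theorem of [1]. A fixed threshold is optimal for every renewal process (Theorem 2). Among processes satisfying a mixing condition, no other process has this property for all costs (Theorem 3). The condition holds for all irreducible aperiodic finite-state Markov-modulated arrivals.

*Third*, under summable mixing and for unbounded $f$ with $f(t+1)/f(t)\to1$, we show that the Bernoulli cost formula remains asymptotically valid for large $p$ once a single constant is changed (Theorem 4). In this setting, if the past helps to predict even the mean of the next inter-arrival time, then every fixed threshold is strictly suboptimal for all large $p$.

*Finally*, for the linear staleness cost, the best fixed threshold can lose a factor of order $p^{1/6}$, and never more (Theorem 5).

Section II reviews earlier work, and Section III gives the model. Section IV develops a general lower bound. Sections V–VII present the results, and Section VIII concludes. Proofs are in the Appendix.

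## II. Related Work

The closest work is [1]. Abolhassani *et al.* [3] proved a continuous-time counterpart for Poisson requests and linear ageing costs. Koley and Singh [4] considered Poisson requests for several contents sharing a cache. Freshness at query instants has also been optimized in models with channel errors or delays, including under periodic queries [5], [6].

More general request processes appear in the caching literature. Jung *et al.* [7] computed the hit rate of a given time-to-live under renewal requests. Carrasco *et al.* [8] maximized the hit probability of a finite memory under stationary requests. Neither optimizes the sum of update and staleness costs. Another line of work minimizes AoI plus transmission cost against an adversary [9]–[11], and obtains competitive ratios rather than the online optimum for a given law.

We borrow three ideas.

- The covering relaxation and the rounding with one uniform offset in Appendix B come from TCP acknowledgment [12] and were applied to AoI in [9], [11].
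- Our prices are a conditional-expectation version of the dual of the facility-location formulation of lot sizing [13].
- A threshold equal to the optimal average cost is familiar from fractional programming, replacement theory, and AoI sampling [14]–[16]. Theorem 2 is an instance of that principle.

To our knowledge, Theorems 1, 3, 4, and 5 are new.

## III. System Model and Problem Formulation

Requests arrive in slots $\cdots<r_{-1}<r_0=0<r_1<\cdots$. Let $A_t\in\{0,1\}$ indicate a request in slot $t$. Define the gaps $X_j=r_j-r_{j-1}$ and the histories $\mathcal F_j=\sigma(X_i:i\le j)$. The arrival process is *stationary* if $(X_j)_{j\in\mathbb Z}$ is a stationary sequence, which we assume throughout. It is *renewal* if the gaps are i.i.d. Bernoulli arrivals are the case of i.i.d. geometric gaps.

The data is fresh in slot $0$. An update costs $p>0$ and resets the AoI to $0$. A request answered at AoI $t$ costs $f(t)$, where $f$ is non-decreasing and $f(0)=0$. As in [1], we take
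$$\Delta^*=\min\{t:f(t)\ge p\}$$
to be finite. Let $\Delta_j$ be the AoI that request $j$ finds before the server decides.

An online policy knows the arrival law. It may use all arrivals up to the current slot and an independent random seed. We allow it to see the arrivals before slot $0$; Theorem 1(c) shows that this does not change the optimal cost.

Let $C^\pi(N)$ be the total update and staleness cost of policy $\pi$ in slots $1,\dots,r_N$. Define
$$\bar C^\pi=\limsup_{N\to\infty}\frac{\mathbb E[C^\pi(N)]}{N},\qquad \bar C^*=\inf_{\pi\text{ online}}\bar C^\pi .$$
The *fixed-threshold policy* $\pi(\tau)$ updates exactly at the requests with $\Delta_j\ge\tau$. We write
$$\bar C^{\rm fix}=\inf_{\tau\in\{1,2,\dots,\infty\}}\bar C^{\pi(\tau)}.$$

## IV. Tools for Policy Design

### A. Reactive Policies

A policy is *reactive* if it updates only when a request arrives. Postponing each update to the next request keeps a policy online. It increases neither the number of updates nor the AoI of any reply [1, Lemma 1]. We therefore consider only reactive policies, and let $I_j$ indicate an update at request $j$.

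A *cycle* consists of a request at which the server updates and all later requests before the next update. The initial cycle starts at request $0$.

### B. Feasible Prices

Suppose that request $j$ offers the server an amount $Y_j$. If no update can collect more than $p$ in conditional expectation, net of staleness, then the server's cost should be at least the sum of the offers.

**Definition 1.** A *price* is a sequence $Y_j=y(\dots,X_{j-1},X_j)$, where $y$ is a fixed measurable function with values in $[0,p]$. Put
$$W_j=\sum_{n\ge0}\bigl(Y_{j+n}-f(r_{j+n}-r_j)\bigr)^+ . \tag{1}$$
The price is *feasible* if $\mathbb E[W_0\mid\mathcal F_0]\le p$ almost surely.

Only terms with $n<\Delta^*$ contribute to (1), so $W_j$ is bounded.

**Lemma 1.** *For every feasible price $Y$, every online policy $\pi$, and every $N$,*
$$\mathbb E[C^\pi(N)]\ge (N+1)\,\mathbb E[Y_0]-p .$$

The proof, in Appendix A, assigns each request to the update that serves it.

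## V. Duality and Threshold Structure

The lower bound of Lemma 1 is asymptotically tight for every stationary process, and a best price serves as a threshold.

**Theorem 1.** *For every stationary arrival process, the following hold.*

*(a) $\bar C^*=\max\{\mathbb E[Y_0]: Y\text{ is a feasible price}\}$.*

*(b) There are a maximizing price $Y^*$ and an optimal reactive policy $\pi^*$ such that, almost surely, for all $j\ge2\Delta^*$,*
$$I_j=\begin{cases}1,& f(\Delta_j)>Y_j^*,\\ 0,& f(\Delta_j)<Y^*_j.\end{cases}$$
*Ties are resolved using the history and one uniform random variable.*

*(c) The cost $\bar C^*$ is also attained by a policy that observes only the arrivals after slot $0$.*

Appendix B contains the proof. We assign each request a history-dependent update probability and find a saddle point between these probabilities and the prices. The probabilities can be rounded online without loss. The optimality conditions at the saddle point then force the rounded policy to obey the threshold rule.

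## VI. Optimality of Fixed Thresholds

### A. Renewal Arrivals

For renewal arrivals, a constant price is optimal.

**Theorem 2.** *Let the arrival process be renewal, with an arbitrary gap distribution, and let $a_t=\mathbb P(A_t=1)$. Let $g^*$ be the unique solution in $(0,p]$ of*
$$\sum_{t\ge0}a_t\,(g-f(t))^+=p, \tag{2}$$
*and let $\tau^*=\min\{t:f(t)\ge g^*\}$. Then $\pi(\tau^*)$ is optimal among all online policies, and*
$$\bar C^*=g^*=\min_{\tau\ge1}\frac{p+\sum_{t=1}^{\tau-1}a_tf(t)}{1+\sum_{t=1}^{\tau-1}a_t}. \tag{3}$$
*Moreover, $\mathbb E[C^{\pi(\tau^*)}(N)]\le \mathbb E[C^\pi(N)]+p-g^*$ for every online policy $\pi$ and every $N$.*

The proof is in Appendix C. Setting $a_t=\lambda$ for $t\ge1$ recovers the optimality theorem and the optimal cost of [1].

### B. The Converse

Every stationary ergodic gap sequence with finite mean $1/\lambda$ is obtained from a stationary ergodic law $\nu$ of $(A_t)_{t\in\mathbb Z}$ by conditioning on $A_0=1$, and $\nu(A_0=1)=\lambda$. This is the standard correspondence given by induced transformations and Kac's formula [17].

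**Definition 2.** Such a process is *forgetful* if, for every finite binary word $w$,
$$\bigl\|\mathbb P\bigl((A_t,\dots,A_{t+|w|-1})=w\mid\mathcal F_0\bigr)-\nu(w)\bigr\|_\infty\to0\quad\text{as }t\to\infty .$$
It is *strongly forgetful* if, in addition, $\sum_{t\ge0}\|\mathbb P(A_t=1\mid\mathcal F_0)-\lambda\|_\infty<\infty$.

Aperiodic renewal processes with finite mean are forgetful, by the renewal theorem. Arrivals of positive rate modulated by an irreducible aperiodic finite Markov chain, hidden or not, are strongly forgetful. Indeed, such a chain converges geometrically from every state.

**Theorem 3.** *A forgetful process satisfies $\bar C^{\rm fix}=\bar C^*$ for all $(f,p)$ if and only if it is renewal. If it is not renewal, then $\bar C^{\rm fix}>\bar C^*$ for some $p$ and some strictly increasing unbounded $f$.*

The policy that beats all fixed thresholds waits a bounded time for a favorable arrival pattern.

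**Definition 3 (Gated Policies).** A *gate* is a triple $G=(w,K,L)$, where $w$ is a binary word ending in $1$, $K\ge1$, and $L\ge0$. After an update in slot $u$, policy $\pi(\tau,G)$ next updates at the earlier of two times:

- the $K$-th slot $t\ge u+\tau$ in which an occurrence of $w$ ends;
- the first request in a slot $t\ge u+\tau+L$.

For $L=0$, this is $\pi(\tau)$.

We prove Theorem 3 in Appendix E, using two lemmas from Appendix D. If the process is not renewal, some histories predict more requests in the near future than others. A large fixed threshold samples an average history, whereas a gate can select a nearly best one. We choose $f$ and $p$ so that only the latter kind of update pays for itself.

**Example 1 (Forgetfulness cannot be dropped).** Let the gaps alternate between $1$ and $2$, with a uniformly random phase. Call a request *early* if the next gap is $1$, and *late* otherwise. A cycle of $n$ requests costs at least
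$$B(n)=p+\sum_{i=0}^{n-1}f(\lfloor 3i/2\rfloor),$$
with equality if it starts early.

Exactly the cycles of odd size switch the type of the starting request. They can therefore be grouped into pairs with one start of each type. Since $B$ is convex, a pair of sizes $n<n'$ costs at least $B(n+1)+B(n'-1)$, the cost of two even cycles that start early.

Hence the cost per request cannot be lower than the best among even cycles starting early and pairs of equal odd size. Policy $\pi(3k-1)$ eventually repeats the former with $n=2k$. Policy $\pi(3k+1)$ repeats the latter with $n=2k+1$. Thus $\bar C^{\rm fix}=\bar C^*$ for all $(f,p)$, although the process is not renewal.

## VII. The Loss of Fixed Thresholds under Correlated Requests

### A. A Given Arrival Process

For a strongly forgetful process, define
$$b=\sum_{t\ge0}\bigl(\mathbb P(A_t=1\mid\mathcal F_0)-\lambda\bigr),\qquad b^*=\operatorname{ess\,sup}b,\qquad \bar b=\frac{\lambda^2}{2}\,\mathbb E[X_0(X_0-1)].$$
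The variable $b$ is the expected excess number of requests given the history. The constant $\bar b$ depends only on the marginal law of a gap. For $\beta>-\lambda$, let
$$R_\beta(p)=\min_{\tau\ge1}\frac{p+\lambda\sum_{t=1}^{\tau-1}f(t)}{\lambda\tau+\beta}.$$
The optimal Bernoulli cost found in [1] is $R_{1-\lambda}(p)$.

**Theorem 4.** *Let the process be strongly forgetful, and let $f$ be unbounded with $f(t+1)/f(t)\to1$. For every $\varepsilon\in(0,\lambda)$ and all sufficiently large $p$,*
$$R_{b^*+\varepsilon}(p)\le\bar C^*\le R_{b^*-\varepsilon}(p),\qquad R_{\bar b+\varepsilon}(p)\le\bar C^{\rm fix}\le R_{\bar b-\varepsilon}(p).$$
*The upper bound on $\bar C^*$ is met by a gated policy whose gate does not depend on $f$ or $p$.*

*Furthermore, $b^*\ge\bar b$, with equality if and only if $\mathbb E[X_1\mid\mathcal F_0]$ is almost surely constant. If it is not constant, then $\bar C^{\rm fix}>\bar C^*$ for all sufficiently large $p$.*

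Appendix F gives the proof. Under a large constant price $g$, the conditional value of an update depends on the history through the term $gb$, up to $o(g)$. Fixed thresholds collect $g\bar b$ from this term, while gates collect nearly $gb^*$.

The theorem covers the linear and quadratic costs studied in [1]. For these costs and strongly forgetful arrivals, any nonzero autocorrelation of the gaps rules out fixed thresholds when $p$ is large.

**Corollary 1.** *For a strongly forgetful process and $f(\Delta)=\Delta$, as $p\to\infty$,*
$$\bar C^*=\sqrt{2p/\lambda}-\frac12-\frac{b^*}{\lambda}+o(1),\qquad \bar C^{\rm fix}-\bar C^*\to\frac{b^*-\bar b}{\lambda}.$$

*Proof.* By (11) in Appendix F, $g=R_\beta(p)$ satisfies $\lambda g^2/2+(\lambda/2+\beta)g=p+O(1)$. Hence $R_\beta(p)=\sqrt{2p/\lambda}-1/2-\beta/\lambda+o(1)$. Apply Theorem 4 and let $\varepsilon\to0$. ∎

**Example 2 (Markov gaps).** Let the gaps be $1$ or $3$ with equal probability. Let each gap repeat the previous one with probability $(1+\rho)/2$, where $0\le\rho<1$. Then $\lambda=1/2$ and $\mathbb E[X_1\mid\mathcal F_0]=2+\rho(X_0-2)$. Equations (9) and (10) in Appendix F give
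$$b=\frac38+\frac{\rho\,(5/2-X_0)}{2(1-\rho)}.$$
For the linear cost, the loss per request therefore tends to $3\rho/(2(1-\rho))$.

### B. The Worst Arrival Process

If the process may depend on $p$, the loss is no longer a lower-order term.

**Theorem 5.** *Let $f(\Delta)=\Delta$ and $p\ge1$. Every stationary process satisfies $\bar C^{\rm fix}\le4p^{1/6}\,\bar C^*$. Conversely, there are processes depending on $p$, whose gaps form a two-state Markov chain, for which*
$$\bar C^{\rm fix}\ge\bigl(\tfrac18-o(1)\bigr)p^{1/6}\,\bar C^*\quad\text{as }p\to\infty .$$

The proof is in Appendix G. The threshold $\lceil p^{2/3}\rceil$ gives the upper bound. For the lower bound, we alternate long dense and sparse periods that call for very different thresholds.

## VIII. Conclusion

We characterized the optimal tradeoff between freshness and update cost for all stationary request processes with a known law. Among forgetful processes, fixed thresholds are optimal for all costs exactly in the renewal case. We also quantified their loss outside that case. Classifying the non-forgetful exceptions, such as Example 1, remains open.

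## Appendix

### A. Proof of Lemma 1

Let $\ell(j)$ be the first request of the cycle containing request $j$. The staleness cost of request $j$ satisfies
$$f(r_j-r_{\ell(j)})\ge Y_j-\bigl(Y_j-f(r_j-r_{\ell(j)})\bigr)^+ . \tag{4}$$
Within the cycle starting at $\ell$, the positive parts sum to at most $W_\ell$. Summing (4) over $j=0,\dots,N$ and adding the update costs gives
$$C^\pi(N)\ge\sum_{j=0}^NY_j-W_0+\sum_{j=1}^NI_j\,(p-W_j).$$
The decision $I_j$ depends only on $\mathcal F_j$ and the seed. By stationarity, $\mathbb E[W_j\mid\mathcal F_j]\le p$. So each term of the last sum has non-negative expectation, and $\mathbb E[W_0]\le p$. ∎

### B. Proof of Theorem 1

For $i\le j$, put $f_{ij}=f(r_j-r_i)$ if $r_j-r_i<\Delta^*$, and $f_{ij}=\infty$ otherwise. Thus $f_{ij}<\infty$ implies $j-i<\Delta^*$. In this proof we define $W_j=\sum_{n\ge0}(Y_{j+n}-f_{j,j+n})^+$, which agrees with (1) whenever $Y\le p$.

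**Step 1): A saddle point.** Let $x_0\in[0,2]$ and $Y_0\in[0,2p]$ be $\mathcal F_0$-measurable, and let $x_j,Y_j$ be their shifts. Define
$$c_j(s)=\sum_{i\le j:\,f_{ij}\le s}x_i,\qquad \psi_j(y)=y-\sum_{i\le j}x_i(y-f_{ij})^+=\int_0^y(1-c_j(s))\,ds .$$
Since $c_j$ is non-decreasing, $\psi_j$ is concave. Its maximum over $[0,2p]$ is $\int_0^{2p}(1-c_j(s))^+ds$. It is attained at the $\mathcal F_j$-measurable point $\min\{2p,\inf\{s\ge0:c_j(s)\ge1\}\}$.

Let
$$\mathcal L(x,Y)=\mathbb E[px_0+\psi_0(Y_0)]=\mathbb E\bigl[Y_0+x_0\,(p-\mathbb E[W_0\mid\mathcal F_0])\bigr]. \tag{5}$$
The second equality follows from stationarity, by shifting the term with index $i$ by $-i$.

We use the minimax theorem [18]: a function on a product of compact convex sets has a saddle point if it is convex and lower semicontinuous in the first variable, and concave and upper semicontinuous in the second. Our two domains are convex and weakly compact in $L^2$. The function $\mathcal L$ is norm-continuous, affine in $x$, and concave in $Y$, so it has the required weak semicontinuity.

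Fix a saddle point $(x^*,Y^*)$ with value $v$. Then $x^*$ minimizes
$$J(x)=\max_Y\mathcal L(x,Y)=\mathbb E\Bigl[px_0+\int_0^{2p}(1-c_0(s))^+ds\Bigr],$$
and $J(x^*)=v$. Replacing $x$ by $\min\{x,1\}$ leaves the integral unchanged, so $x_0^*\le1$ almost surely.

The variable $x^*$ also minimizes (5) for $Y=Y^*$. This forces $x_0^*=2$ on the event $\{\mathbb E[W_0\mid\mathcal F_0]>p\}$, so that event is null. Hence $Y_0^*\le\mathbb E[W_0\mid\mathcal F_0]\le p$. Thus $Y^*$ is a feasible price, and
$$v=\min_x\mathcal L(x,Y^*)=\mathbb E[Y_0^*].$$

From now on, $c_j$ and $\psi_j$ are formed from $x^*$. Almost surely, $Y_j^*$ maximizes $\psi_j$ on $[0,2p]$, and $Y_j^*<2p$. The one-sided derivatives give
$$\sum_{i\le j:\,f_{ij}<Y_j^*}x_i^*\ \le\ 1\ \le\sum_{i\le j:\,f_{ij}\le Y_j^*}x_i^* . \tag{6}$$
If $Y_j^*=0$, the left sum is empty.

**Step 2): Rounding.** Let $U$ be uniform on $[0,1)$, and put $V_j=U+\sum_{i=1}^jx_i^*$. Call request $j\ge1$ *selected* if $(V_{j-1},V_j]$ contains an integer.

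Consider a block of consecutive requests with positive indices and total weight $a$. Given the arrivals, it contains a selected request with probability $\min\{a,1\}$. It always contains at least one if $a\ge1$, and at most one if $a\le1$.

Let $\pi^*$ update at requests $1,\dots,\Delta^*$ and at all selected requests. For $j>\Delta^*$, the right inequality of (6) gives a selected $i\le j$ with $f_{ij}\le Y_j^*$. So request $j$ is answered at an AoI below $\Delta^*$, with staleness cost at most $Y_j^*\le p$. In particular, $f(\Delta_j)>Y_j^*$ implies $I_j=1$.

Now let $j\ge2\Delta^*$, and suppose that $I_j=1$ and $f(\Delta_j)<Y_j^*$. The preceding update $i$ has $f_{ij}<Y_j^*$, and hence $i>\Delta^*$. Both $i$ and $j$ are then selected and lie in the left block of (6), which is impossible. This proves the threshold rule.

For $j\ge2\Delta^*$, the staleness cost of request $j$ exceeds $s$ exactly when the block $\{i\le j:f_{ij}\le s\}$ has no selected request. Given the arrivals, the expected cost of request $j$ is therefore
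$$px_j^*+\int_0^{2p}(1-c_j(s))^+ds .$$
Its mean is $v$. Every earlier request costs at most $p$, so $\bar C^{\pi^*}=v$. Together with Lemma 1, this proves (a) and (b).

**Step 3): Removing the initial history.** Put $\hat x_j=\mathbb E[x_j^*\mid X_1,\dots,X_j]$. By stationarity and martingale convergence, $\mathbb E|\hat x_j-x_j^*|\to0$. Select requests as in Step 2, using $\hat x$. Update at the selected requests and whenever $\Delta_j\ge\Delta^*$.

An unselected request $j$ costs at most $\min\{p,f_{ij}\}$, where $i$ is the last selected request, and at most $p$ if there is none. Let $\hat c_j$ be formed from $\hat x$. For $j\ge\Delta^*$, the expected cost of request $j$ is at most
$$\mathbb E\Bigl[p\hat x_j+\int_0^p(1-\hat c_j(s))^+ds\Bigr]\le v+2p\sum_{j-\Delta^*<i\le j}\mathbb E|\hat x_i-x_i^*| .$$
The right side tends to $v$, which proves (c). ∎

### C. Proof of Theorem 2

On $[0,p]$, the left side of (2) is a finite sum. It is continuous, strictly increasing, zero at $0$, and at least $g$ because $a_0=1$. Hence $g^*$ exists and is unique.

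For the constant price $g^*$, independence gives $\mathbb E[W_j\mid\mathcal F_j]=p$. Lemma 1 then yields $\mathbb E[C^\pi(N)]\ge(N+1)g^*-p$ for every online $\pi$.

Under $\pi(\tau^*)$, the cycle starting at $\ell$ consists of exactly the requests $j\ge\ell$ with $f(r_j-r_\ell)<g^*$. So (4) is an equality, and the positive parts in a cycle sum to $W_\ell$. Therefore
$$C^{\pi(\tau^*)}(N)=(N+1)g^*-W_0+\sum_{j=1}^NI_j(p-W_j)+\sum_{j>N}\bigl(g^*-f(r_j-r_{\ell(N)})\bigr)^+ .$$
Since $f$ is non-decreasing, the last sum is at most $W_N-g^*$. Taking expectations gives $\mathbb E[C^{\pi(\tau^*)}(N)]\le Ng^*$. This proves optimality and the finite-horizon bound.

Finally, $\sum_{t=0}^{\tau-1}a_t(g^*-f(t))\le p$ for every $\tau\ge1$, with equality at $\tau^*$. Rearranging gives (3). ∎

### D. Two Lemmas on Gated Policies

Consider a gated policy with finite $\tau$. Let $j_k$ be the request at which the $k$-th update occurs, with $j_0=0$. Write $u_k=r_{j_k}$ and $\mathbb E_k[\cdot]=\mathbb E[\cdot\mid\mathcal F_{j_k}]$. For $m\ge1$, define
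$$M_m(t)=\sum_{s=t}^{t+m-1}A_s,\qquad Z_m=\mathbb E[M_m(0)\mid\mathcal F_0],$$
$$\bar z_m=\lambda\,\mathbb E[X_0Z_m],\qquad z_m^*=\operatorname{ess\,sup}Z_m .$$

**Lemma 2.** *Let the process be forgetful, and fix $m\ge1$ and $\eta>0$. There are a gate $G$ and an integer $\tau_0$ such that, for all finite $\tau\ge\tau_0$ and all $k\ge1$, almost surely:*

*(a) under $\pi(\tau)$, $\ |\mathbb E_{k-1}[M_m(u_k)]-\bar z_m|\le\eta$;*

*(b) under $\pi(\tau,G)$, $\ \mathbb E_{k-1}[M_m(u_k)]\ge z_m^*-\eta$.*

*Proof.* Since $\{j_{k-1}=j\}\in\mathcal F_j$ and the gaps are stationary, it suffices to treat $k=1$.

Fix any gate. Let $\sigma\ge0$ be the slot chosen in Definition 3 when $u+\tau$ is replaced by $0$, and put $H=M_m(\sigma)$. Then $M_m(u_1)$ is $H$ evaluated on the sequence shifted by $\tau$ slots.

We have $0\le H\le m$. Outside the event $\{A_t=0\text{ for }L\le t<L+n\}$, the variable $H$ equals a function of finitely many coordinates. This event is itself described by a finite word, and its $\nu$-probability tends to $0$ as $n\to\infty$. Forgetfulness therefore gives
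$$\bigl\|\mathbb E[M_m(u_1)\mid\mathcal F_0]-\mathbb E_\nu[H]\bigr\|_\infty\to0\quad\text{as }\tau\to\infty. \tag{7}$$

(a) For $L=0$, $\sigma$ is the first request slot at or after $0$. Shifting by $s$ gives
$$\nu(\sigma=s)=\lambda\mathbb P(X_0>s),\qquad \mathbb E_\nu[M_m(\sigma);\sigma=s]=\lambda\mathbb E[Z_m;X_0>s]. \tag{8}$$
Summing over $s\ge0$ gives $\mathbb E_\nu[H]=\bar z_m$. Now apply (7).

(b) By martingale convergence, $\mathbb E[M_m(0)\mid A_{-n},\dots,A_0]\to Z_m$ almost surely. Hence some word $w$ of positive probability, ending in $1$, satisfies
$$\mu:=\mathbb E[M_m(0)\mid w\text{ ends in slot }0]>z_m^*-\eta .$$
This conditional mean is the same under $\nu$.

Let $s_1<s_2<\cdots$ be the non-negative slots in which $w$ ends. By the ergodic theorem, $n^{-1}\sum_{K=1}^nM_m(s_K)\to\mu$ almost surely under $\nu$. By bounded convergence, some $K$ has $\mathbb E_\nu[M_m(s_K)]>z_m^*-\eta$.

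For the gate $(w,K,L)$, we have $\sigma=s_K$ whenever $s_K\le L$. So $\mathbb E_\nu[H]>z_m^*-\eta$ for large $L$, and (7) completes the proof. ∎

For a constant $g$, define the *surplus* of the $k$-th cycle by
$$\Gamma_k=\sum_{j_k\le j<j_{k+1}}\bigl(g-f(r_j-u_k)\bigr)-p .$$

**Lemma 3.** *For a gated policy, the following hold even if $f$ never reaches $p$.*

*(a) If $\mathbb E_{k-1}[\Gamma_k]\le0$ for all $k\ge1$, then its average cost is at least $g$.*

*(b) If $\mathbb E_{k-1}[\Gamma_k]\ge\gamma\ge0$ for all $k\ge1$, then its average cost is at most $g-\gamma/(\tau+L)$.*

*Proof.* Every reply has AoI below $\tau+L$. So a cycle has at most $\tau+L$ requests and bounded cost. It follows that $gN-C^\pi(N)$ differs from
$$\sum_{k\ge1}\Gamma_k\mathbf 1\{j_{k-1}\le N\}$$
by an amount bounded independently of $N$. The $k$-th indicator is $\mathcal F_{j_{k-1}}$-measurable. The number of nonzero indicators lies between $N/(\tau+L)$ and $N+1$. Take expectations and divide by $N$. ∎

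### E. Proof of Theorem 3

Theorem 2 gives the "if" direction. Suppose that the process is forgetful and not renewal.

**Step 1): Some $Z_m$ is not constant.** Otherwise, $a_t=\mathbb P(A_t=1\mid\mathcal F_0)$ is constant for every $t\ge0$. Conditioning on $\mathcal F_1$ and using stationarity gives
$$a_t=\sum_{s=1}^t\mathbb P(X_1=s\mid\mathcal F_0)\,a_{t-s}\qquad(t\ge1).$$
Since $a_0=1$, induction shows that each $\mathbb P(X_1=t\mid\mathcal F_0)$ is constant. The gaps are then i.i.d., a contradiction.

Fix $m$ with $Z_m$ not constant. Since $\lambda X_0$ is positive and has mean $1$,
$$\eta:=(z_m^*-\bar z_m)/8>0 .$$
Take $G=(w,K,L)$ and $\tau_0$ from Lemma 2.

**Step 2): Choosing the costs.** Forgetfulness implies $\|Z_D/D-\lambda\|_\infty\to0$ as $D\to\infty$. Choose $D\ge\max\{m,\tau_0\}$ so large that $\kappa=m/(\lambda D)$ satisfies
$$\|\kappa Z_D-m\|_\infty\le\eta,\qquad \kappa\tau_0\le\eta .$$
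Set
$$f_0(t)=\mathbf 1\{t\ge m\}+\kappa\mathbf 1\{t\ge D\},\qquad g=1+\kappa,\qquad p=m+\bar z_m+4\eta .$$
For these costs,
$$\Gamma_k\le M_m(u_k)+\kappa M_D(u_k)-p,$$
with equality if $\tau\ge D$. Conditioning first on $\mathcal F_{j_k}$ also shows that $|\mathbb E_{k-1}[\kappa M_D(u_k)]-m|\le\eta$.

**Step 3): Every fixed threshold costs at least $g$.**

- If $\tau_0\le\tau<\infty$, Lemma 2(a) gives $\mathbb E_{k-1}[\Gamma_k]\le\bar z_m+m+2\eta-p<0$.
- If $\tau<\tau_0$, a cycle has fewer than $\tau_0$ requests, so $\Gamma_k\le m+\kappa\tau_0-p<0$.

In both cases, Lemma 3(a) applies. If $\tau=\infty$, every request from the $D$-th onward costs $g$.

**Step 4): A gated policy costs less.** Under $\pi(D,G)$, Lemma 2(b) gives
$$\mathbb E_{k-1}[\Gamma_k]\ge z_m^*+m-2\eta-p=2\eta .$$
By Lemma 3(b), its average cost is at most $g-2\eta/(D+L)$.

Finally, replace $f_0$ by $f(t)=f_0(t)+\eta t/(D+L)^2$, which is strictly increasing and unbounded. No fixed-threshold policy becomes cheaper, and the cost of $\pi(D,G)$ rises by at most $\eta/(D+L)$. Hence $\bar C^*<g\le\bar C^{\rm fix}$. ∎

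### F. Proof of Theorem 4

By strong forgetfulness, the variables $Z_n-\lambda n$ are uniformly bounded and converge to $b$ in $L^\infty$.

**Step 1): Two identities.** Let $\sigma$ be the first request slot at or after $0$. By (8),
$$\lambda n=\mathbb E_\nu[M_n(0)]=\sum_{s=0}^{n-1}\lambda\mathbb E[Z_{n-s};X_0>s].$$
Subtracting $\lambda\mathbb E_\nu[(n-\sigma)^+]$ from both sides gives
$$\lambda\mathbb E_\nu[\min\{\sigma,n\}]=\sum_{s=0}^{n-1}\lambda\mathbb E[Z_{n-s}-\lambda(n-s);X_0>s].$$
Let $n\to\infty$, using monotone convergence on the left and dominated convergence on the right. Since $\lambda\mathbb E_\nu[\sigma]=\lambda^2\sum_{s\ge0}s\,\mathbb P(X_0>s)=\bar b$, we obtain
$$\bar b=\lambda\mathbb E[X_0b]. \tag{9}$$
Thus $0\le\bar b\le b^*$, and $\bar b=b^*$ exactly when $b$ is constant.

Let $b_j$ be the shift of $b$ to request $j$. For $n\ge1$, we have $M_n(0)=1+M_{(n-X_1)^+}(r_1)$, where $M_0=0$. Subtract $\lambda n=\lambda\min\{X_1,n\}+\lambda(n-X_1)^+$, condition on $\mathcal F_1$ and then on $\mathcal F_0$, and let $n\to\infty$. This gives
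$$b_0=1-\lambda\mathbb E[X_1\mid\mathcal F_0]+\mathbb E[b_1\mid\mathcal F_0]. \tag{10}$$

If $b$ is constant, then so is $\mathbb E[X_1\mid\mathcal F_0]$. Conversely, if the latter is constant, it equals $1/\lambda$, and $(b_j)$ is a bounded stationary martingale. Then $\mathbb E[(b_1-b_0)^2]=\mathbb E[b_1^2]-\mathbb E[b_0^2]=0$, so $b$ is constant by ergodicity. The same argument shows that (10) determines $b$ up to an additive constant, as used in Example 2.

**Step 2): The function $R_\beta$.** Put $\Psi(g)=\lambda\sum_{t\ge0}(g-f(t))^+$, which is finite because $f$ is unbounded. For $g\ge0$,
$$\Psi(g)+\beta g=\max_{\tau\ge1}\Bigl\{(\lambda\tau+\beta)g-\lambda\sum_{t=1}^{\tau-1}f(t)\Bigr\}.$$
For $\beta>-\lambda$, this increases continuously and strictly from $0$ to $\infty$. Hence $R_\beta(p)$ is the unique solution of
$$\Psi(g)+\beta g=p. \tag{11}$$
In particular, $R_\beta(p)$ is strictly decreasing in $\beta$ and tends to infinity with $p$. Its definition also gives $\limsup_{p\to\infty}R_\beta(p)/p\le1/(\lambda\tau+\beta)$ for every $\tau$. So $R_\beta(p)=o(p)$.

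**Step 3): The value of an update.** Let $\eta=\varepsilon/5$, and form $W_j$ from a constant price $g$. Then
$$\frac{\mathbb E[W_0\mid\mathcal F_0]-\Psi(g)}{g}=\sum_{t\ge0}\bigl(\mathbb P(A_t=1\mid\mathcal F_0)-\lambda\bigr)\Bigl(1-\frac{f(t)}g\Bigr)^+ .$$
The right side converges to $b$ in $L^\infty$ as $g\to\infty$. So, for large $g$,
$$|\mathbb E[W_0\mid\mathcal F_0]-\Psi(g)-gb|\le\eta g. \tag{12}$$

Fix $m$ with $\|Z_m-\lambda m-b\|_\infty\le\eta$. Then $|z_m^*-\lambda m-b^*|\le\eta$, and (9) gives $|\bar z_m-\lambda m-\bar b|\le\eta$. Take $G$ and $\tau_0$ from Lemma 2. They do not depend on $f$ or $p$.

By (12) and the choice of $m$, the quantity $\mathbb E_{k-1}[W_{j_k}]$ is within $2\eta g$ of $\Psi(g)+g(\mathbb E_{k-1}[M_m(u_k)]-\lambda m)$. For large $g$ and all finite $\tau\ge\tau_0$, Lemma 2 therefore gives
$$|\mathbb E_{k-1}[W_{j_k}]-\Psi(g)-\bar bg|\le4\eta g\quad\text{under }\pi(\tau), \tag{13}$$
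$$\mathbb E_{k-1}[W_{j_k}]\ge\Psi(g)+(b^*-4\eta)g\quad\text{under }\pi(\tau,G). \tag{14}$$

**Step 4): Lower bounds.** Let $p$ be large. The constant price $g=R_{b^*+\varepsilon}(p)$ is feasible by (11) and (12). Lemma 1 gives $\bar C^*\ge g$.

Next take $g=R_{\bar b+\varepsilon}(p)$. For $\tau_0\le\tau<\infty$, we have $\Gamma_k\le W_{j_k}-p$, so (13) gives $\mathbb E_{k-1}[\Gamma_k]\le0$. For $\tau<\tau_0$, we have $\Gamma_k\le\tau_0g-p\le0$, since $g=o(p)$. The threshold $\tau=\infty$ has infinite average cost. Lemma 3(a) now yields $\bar C^{\rm fix}\ge g$.

**Step 5): Upper bounds.** Take $g=R_{b^*-\varepsilon}(p)$ and $\tau=\min\{t:f(t)\ge g\}$. Then $\tau\to\infty$ as $p\to\infty$. Since $f(\tau-1)<g$ and $f(\tau+L)/f(\tau-1)\to1$, for large $p$ we have
$$L\,(f(\tau+L)-g)\le\eta g .$$
A cycle of $\pi(\tau,G)$ contains every request that contributes to $W_{j_k}$. It contains at most $L$ further requests, all with AoI below $\tau+L$. Hence $\Gamma_k\ge W_{j_k}-\eta g-p$.

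By (11) and (14), $\mathbb E_{k-1}[\Gamma_k]\ge0$. Lemma 3(b) gives $\bar C^{\pi(\tau,G)}\le g$. The same argument with $L=0$, $g=R_{\bar b-\varepsilon}(p)$, and (13) bounds $\bar C^{\rm fix}$.

Finally, if $b^*>\bar b$, choose $\varepsilon<\min\{\lambda,(b^*-\bar b)/2\}$. For all large $p$,
$$\bar C^*\le R_{b^*-\varepsilon}(p)<R_{\bar b+\varepsilon}(p)\le\bar C^{\rm fix}.\qquad∎$$

### G. Proof of Theorem 5

Let $d=\lceil p^{2/3}\rceil$.

**Step 1): Upper bound.** Split requests $0,\dots,N$ into the cycles of an arbitrary reactive policy $\pi$. Consider a cycle with $n$ requests and total staleness cost $S$. Suppose that $\pi(d)$ updates at $q$ of these requests.

Under $\pi$, the $n$ replies have distinct AoI values, and the $q$ marked ones are at least $d$ apart. Thus $S\ge n(n-1)/2$ and $S\ge dq(q-1)/2$. It follows that $n\le1+\sqrt{2S}$ and $q\le1+\sqrt{2S/d}$.

On these requests, $\pi(d)$ pays at most
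$$(d-1)n+pq\le2p+2p^{2/3}\sqrt{2S}\le4p^{1/6}(p+S),$$
where we used $2\sqrt{pS}\le p+S$. Summing over cycles gives $C^{\pi(d)}(N)\le4p^{1/6}(C^\pi(N)+p)$ on every sample path.

**Step 2): A process on which fixed thresholds are costly.** Let $p$ be large and $\alpha=p^{-1/3}$. With probability $1-1/p$, each gap copies the previous one. Otherwise it is redrawn, taking the value $d$ with probability $\alpha$ and the value $1$ with probability $1-\alpha$. Use the stationary version of this chain.

If $\tau\le d$, every gap of length $d$ triggers an update. Hence $\bar C^{\pi(\tau)}\ge\alpha p=p^{2/3}$.

If $\tau>d$, consider $d$ requests in consecutive slots. The AoI values of their replies increase by one modulo $\tau$, or simply by one if $\tau=\infty$. They are therefore distinct and sum to at least $d(d-1)/2$. A given request starts such a run with probability at least $(1-\alpha)(1-d/p)$, and each request belongs to at most $d$ such runs. Hence
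$$\bar C^{\pi(\tau)}\ge(1-\alpha)(1-d/p)\,\frac{d-1}2 .$$
Together, the two cases give $\bar C^{\rm fix}\ge(1/2-o(1))p^{2/3}$.

**Step 3): A better online policy.** Put $n(1)=\lceil p^{1/2}\rceil$ and $n(d)=\lceil p^{1/6}\rceil$. Update at request $j$ if $X_j\ne X_{j-1}$, or if $j$ is the $n(X_j)$-th request since the last update.

Updates caused by a change of gap cost at most $1$ per request in expectation. Charge each other update equally to the $n(X_j)$ requests since the preceding update, all of which have gap $X_j$. The staleness cost of request $j$ is at most $(n(X_j)-1)X_j$. Therefore
$$\bar C^*\le1+2p^{1/2}+\alpha\bigl(p^{5/6}+p^{1/6}d\bigr)=(4+o(1))p^{1/2}.$$
Comparing this with Step 2 proves the lower bound. ∎
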